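# BEYOND ONE REPRESENTATIVE: OPTIMAL BUDGET CONSTANTS FOR EFFECT-CLASS EXPLORATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Effect-Class Exploration (ECE) estimates a policy gradient by probing candidate actions, grouping equal one-step outcomes, and continuing one member of each group. Its efficiency theorem compares this one rule with direct sampling. We ask what the best rule can achieve. We introduce Variable-Count Exploration (VCE), which gives each class a random number of continuations, possibly zero. VCE contains ECE, is exactly unbiased under a hard budget, and can beat ECE at every width by a factor arbitrarily close to the horizon. We also prove a lower bound for all adaptive collectors, including biased ones. In the limit where probes are cheap relative to continuations, our bounds give the exact minimax constant for the two variance statistics that govern ECE. When all four variance components are specified, they agree within a factor of $9/8$. In the same limit, three explicit inequalities decide whether any collector can guarantee a gain over direct sampling.

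## 1 Introduction

Policy-gradient training of language agents spends much of its interaction budget on completing rollouts. In a restorable environment, a one-step probe can reveal that several sampled actions have the same effect before any of them is completed.

Anonymous (2027) uses this information in ECE. The main theorem of that paper computes the limit of budget times mean squared error (MSE) for ECE and compares it with the limit for fixed-width direct sampling. It does not say whether one representative per class is a good choice, or whether another use of the probes could succeed where ECE fails.

The difficulty is that class masses are unknown, classes at different nodes need not be related, and continuations come in whole numbers. An optimality result must also cover collectors that choose each probe and continuation after seeing earlier gradients.

We address these issues with a count rule whose parameters control the variance components separately. The same parameters appear as Lagrange multipliers in a lower bound. We make three contributions:

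- **A stronger collector.** VCE is exactly unbiased and has an explicit finite-budget error bound. Its optimized constant never exceeds that of ECE or direct sampling, and can be smaller by a factor approaching the horizon.
- **The optimal budget constant.** We bound the risk of every adaptive collector from below. For cheap probes, VCE attains the bound in the two-moment class and is within $9/8$ of it in the four-moment class (Theorem 1).
- **A criterion covering all collectors.** We identify when effect information can improve on direct sampling (Theorem 2). For common lengths and equal within-effect variances, the threshold is the probability that two candidates share an effect.

## 2 Related Work

**Budgeted rollout allocation.** The closest work is Anonymous (2027), whose population model and variance components we adopt. EPIG-Tree derives a cost-sensitive Neyman allocation over fixed tree edges (Khomich et al., 2026). The cost–variance criterion is classical (Glynn & Whitt, 1992), and Russian roulette and splitting have been tuned to it (Rath et al., 2022). VCE uses these two devices with rates set by observed multiplicities, and we compare it with all adaptive collectors.

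**Two-phase and minimax sampling.** Probing before measuring is double sampling (Neyman, 1938; Rao, 1973). Wang et al. (2023) optimize its semiparametric efficiency bound, which involves a regression on first-phase variables shared across units. Aronow & Lopatto (2026) find a minimax unbiased strategy for bounded finite populations, based on a centered Horvitz–Thompson estimator. Wang & Li (2026) study covariance domination for unbiased sparsification of a given probability vector. The form $p/(p+\lambda)$ used below also occurs in ridge leverage sampling (Bach, 2017). In our problem the strata must be discovered anew at each node, and variance is constrained at several levels at once.

**Lower bounds and stopping.** Using independent random population values to obtain a lower bound goes back to Godambe & Joshi (1965). We combine this idea with the van Trees inequality (Gill & Levit, 1995). Unbiased estimation under a cost cap by exchangeability is due to Pathak (1976); see also Glynn & Heidelberger (1990). Our stopping lemma adapts their argument.

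## 3 Preliminary Analysis

Fix the policy. A *population* consists of a node law $\mu$ and, given a node $v$, a law for iid candidates $(Z,X,\Lambda)$. The effect $Z$ takes finitely many values at each node. The gradient contribution $X\in\mathbb R^d$ is any square-integrable vector. The continuation length satisfies $0\le\Lambda\le L=H-1$, where $H$ is the horizon. The target is $g=\mathbb EX$.

At a node, let $p_e$ be the probability of effect $e$. Let $m_e$, $w_e$, and $\ell_e$ be the conditional mean of $X$, the trace of its conditional covariance, and the conditional mean of $\Lambda$. Put $m=\sum_ep_em_e$. For a random candidate, write $P=p_Z$ and $\ell=\ell_Z$, and assume $\bar\ell=\mathbb E\ell>0$. Define

$$T=\mathbb E\|m-g\|^2,\quad A=\mathbb E\|m_Z-m\|^2,\quad W=\mathbb Ew_Z,\quad Q=\mathbb E[Pw_Z],$$

$$S=T+A,\qquad V=S+W,\qquad U=T+Q\le V.$$

A probe costs $\eta$. Counting interactions corresponds to $\eta=1$, and the limit $\eta\to0$ describes long continuations after a change of budget units.

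In a pool of $M$ candidates, the class of a given candidate has size $N\sim1+\mathrm{Bin}(M-1,P)$. Theorem 1 of Anonymous (2027) states, for $\eta=1$, that budget times MSE has the following limits for ECE and for the best fixed-width direct sampler:

$$\mathcal C_{\rm E}(M)=\big(V+(M-1)U\big)\big(\eta+\mathbb E[\ell/N]\big),\qquad \mathcal C_{\rm D}=\mathcal C_{\rm E}(1)=(\eta+\bar\ell)V.\tag{1}$$

We have rewritten the original expression using $\mathbb E[1/N\mid P]=(1-(1-P)^M)/(MP)$.

> **Count rigidity.** ECE depends on the gradients only through $U$ and $V$. The term $Q$ never averages out within a pool, however large a class becomes. At the same time, every singleton costs a full continuation, however small its weight.

This suggests continuing heavy classes several times and light classes only occasionally.

## 4 Method

### 4.1 Estimation Objective

A *collector* repeatedly performs one of three operations:

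1. Draw a node from $\mu$ and probe a candidate there, at cost $\eta$.
2. Probe a new candidate at an earlier node, at cost $\eta$.
3. Complete a probed candidate that has not been continued, observing $(X,\Lambda)$ at cost $\Lambda$.

It recognizes equal nodes and equal effects at a node; these objects are otherwise opaque. Its decisions and its estimate $\widehat g$ may be arbitrary randomized functions of its observations. It never spends more than $B$.

The *skeleton* of a node lists its class masses and class-conditional length laws. Given a reference population, consider the populations with the same skeleton law. Let $\mathcal P_4$ contain those whose values of $T,S,W,Q$ are at most the reference values. Let $\mathcal P_2\supseteq\mathcal P_4$ impose only the bounds on $U$ and $V$. For either class, let $\underline{\mathcal C}_\eta(\mathcal P)$ and $\overline{\mathcal C}_\eta(\mathcal P)$ be the lower and upper limits, as $B\to\infty$, of

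$$B\,\inf_{\text{collectors}}\ \sup_{\mathcal P}\ \mathbb E\|\widehat g-g\|^2 .$$

The collector may know the class.

### 4.2 Variable Representative Counts

VCE has parameters $\vartheta=(M,\lambda,\beta,\gamma)$, where $M\ge1$ is an integer, $\lambda,\beta,\gamma\ge0$, and $M\beta+\gamma\ge1$. Define

$$z(q)=\min\{q+\lambda,\ \beta+\gamma q\}.$$

A pool probes $M$ candidates at a newly drawn node. For a class holding a fraction $q>0$ of them, put $t=q/z(q)$, $j=\lfloor t\rfloor$, and $f=t-j$. Independently across classes, choose a count $r$ and a weight $\omega$:

- **Rule I.** If $z(q)^2f(1-f)\le\lambda q$, take $r=j+\mathrm{Bernoulli}(f)$ and $\omega=z(q)\,r$.
- **Rule II.** Otherwise, take $r=j+\mathrm{Bernoulli}\big(f(j+1)/t\big)$ and $\omega=q$.

Continue $r$ distinct, uniformly chosen members, each with its own history. Lemma 1 shows that this is always possible.

### 4.3 Centered Gradient Estimate

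The weights need not sum to one, so we center at a baseline $b$. With $\bar X_e$ the average observed contribution in class $e$, the pool estimate is

$$Y=b+\sum_{e:\,r_e>0}\omega_e(\bar X_e-b).\tag{2}$$

For $(\lambda,\beta,\gamma)=(0,0,1)$, the baseline cancels and (2) is the ECE estimate. For $\beta=\lambda$ and $\gamma=1$, a class is continued once with probability $q/(q+\lambda)$ and then has weight $q+\lambda$.

### 4.4 Interaction Cost and Statistical Efficiency

VCE obtains $b$ by averaging $k=\lceil\sqrt{B/(\eta+L)}\rceil$ independent ordinary rollouts. Put $B'=B-k(\eta+L)$ and $R=M(\eta+L)$. It runs pools until their total cost first exceeds $B'-R$, discards the last pool, and averages the others.

Let $\chi=1$ if $\lambda\ge1/8$ or $\beta+\gamma\ge1$, and let $\chi=9/8$ otherwise. Define

$$c_\vartheta=\eta M+\chi\,\mathbb E\frac{\ell}{z(N/M)},\qquad V_\vartheta=T+\lambda S+\beta W+\gamma Q+\frac{A+\gamma(W-Q)}M.\tag{3}$$

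Write $\mathcal C_\vartheta=c_\vartheta V_\vartheta$ and $\mathcal C_{\rm VCE}=\inf_\vartheta\mathcal C_\vartheta$. The benchmarks, defined for $\eta\ge0$, are

$$\Phi_\eta=\inf_{\lambda>0}\ (U+\lambda V)\,\mathbb E\frac{\eta+\ell}{P+\lambda},\tag{4}$$

$$\Psi_\eta=\inf_{\alpha,\lambda,\beta,\gamma>0}\ (\alpha T+\lambda S+\beta W+\gamma Q)\,\mathbb E\frac{\eta+\ell}{\min\{\alpha P+\lambda,\ \beta+\gamma P\}}.\tag{5}$$

**Theorem 1 (Optimal budget constants).** *Let $\eta>0$.*

*(i) For every population and every $\vartheta$, if $B'>4R$, then VCE respects the budget, is unbiased, and satisfies*

$$\mathbb E\|\widehat g-g\|^2\le\frac{c_\vartheta\,(V_\vartheta+\lambda V/k)}{B'-4R}.\tag{6}$$

*Moreover, $\overline{\mathcal C}_\eta(\mathcal P_4)\le\mathcal C_{\rm VCE}\le\inf_M\mathcal C_{\rm E}(M)\le\mathcal C_{\rm D}$.*

*(ii) If $U>0$, then*

$$\Phi_0\le\Phi_\eta\le\underline{\mathcal C}_\eta(\mathcal P_2)\le\overline{\mathcal C}_\eta(\mathcal P_2)\le\Phi_0+\tfrac52\sqrt{\eta V\Phi_0}+\eta V,$$

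*where VCE supplies the upper bound. The minimax constant therefore tends to $\Phi_0$ as $\eta\to0$.*

*(iii) If $T,Q>0$, then*

$$\underline{\mathcal C}_\eta(\mathcal P_4)\ge\Psi_\eta\ge\Psi_0,\qquad \lim_{\eta\to0}\mathcal C_{\rm VCE}\le\tfrac98\Psi_0 .$$

*The factor $9/8$ becomes $1$ if the infimum defining $\Psi_0$ can be approached with $\lambda\ge\alpha/8$ or $\beta+\gamma\ge\alpha$.*

*Proof sketch.* The count rules give the pool bounds (3), and exchangeability transfers them to a hard budget. Convex duality turns (5) into a choice of class variances. For independent Gaussian classes with those variances, each continuation supplies Fisher information at most equal to its expected cost, including its probe. Appendix A.5 completes the proof. □

For the second result, reweight the law of a candidate by $(\eta+\ell)/(\eta+\bar\ell)$. Let $F_\eta$ be the resulting distribution function of $P$, and put $G_\eta(u)=\int_0^uF_\eta^{-1}(s)\,ds$. Consider the conditions

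$$T\ge V\,G_\eta(S/V),\qquad Q\ge V\,G_\eta(W/V),\qquad T+Q\ge V\,G_\eta(1).\tag{7}$$

**Theorem 2 (When any collector improves budget efficiency).** *Let $T,Q>0$.*

*(i) If (7) holds at a price $\eta>0$, then direct sampling is asymptotically minimax at that price: $\underline{\mathcal C}_\eta(\mathcal P_4)=\overline{\mathcal C}_\eta(\mathcal P_4)=\mathcal C_{\rm D}$.*

*(ii) If (7) holds at $\eta=0$, then $\underline{\mathcal C}_\eta(\mathcal P_4)/\mathcal C_{\rm D}\to1$ as $\eta\to0$. If it fails there, some fixed $\vartheta$ satisfies $\lim_{\eta\to0}\mathcal C_\vartheta/\mathcal C_{\rm D}<1$.*

The factor $9/8$ does not enter this criterion.

## 5 Comparisons

### 5.1 Direct Sampling

Suppose all continuations have length $L$ and $\eta=1$. Then (7) does not depend on $L$, and Theorem 2 gives a dichotomy. Either direct sampling is asymptotically minimax for every $L$, or VCE beats it for all sufficiently large $L$.

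Suppose also that the within-effect variances are equal, so that $Q=W\,\mathbb EP$. Since $G_\eta(u)\le u\,\mathbb EP$, the second condition in (7) is automatic and the third implies the first. A guaranteed gain is thus possible for large $L$ exactly when

$$\frac{T}{T+A}<\mathbb EP=\Pr(\text{two candidates at a node share an effect}).$$

The noise level $W$ does not appear. With $J$ equiprobable effects, the condition is $A>(J-1)T$.

### 5.2 ECE at Its Best Width

**Proposition 1 (Separation from ECE).**

*(i) Let $\eta=1$ and $\Lambda\equiv L$. Over populations with $T,A,W>0$, the supremum of $\inf_M\mathcal C_{\rm E}(M)/\mathcal C_{\rm VCE}$ equals $H$.*

*(ii) If $\Phi_0<\min\{\bar\ell V,\ U\,\mathbb E[\ell/P]\}$ and $U>0$, then $\inf_{\eta>0,\,M}\mathcal C_{\rm E}(M)>\Phi_0$.*

The two terms in the minimum are the limits of the objective in (4), at $\eta=0$, as $\lambda\to\infty$ and $\lambda\to0$. ECE therefore misses even the two-moment optimum whenever an intermediate $\lambda$ does better than both.

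### 5.3 Tuning and Scope

**Proposition 2 (Unknown moments).** *For any finite parameter list $\Theta$, there is a collector that knows only $\Theta,\eta,L,B$, is unbiased for all large $B$, and satisfies $\limsup_B B\,\mathbb E\|\widehat g-g\|^2\le\min_{\vartheta\in\Theta}\mathcal C_\vartheta$ on every population.*

All results concern a frozen policy. The upper bounds hold for each population, while the lower bounds are worst-case statements over a class. They remain valid over finite node banks of unrestricted size (Appendix A.3). A small fixed bank that is revisited many times can permit further savings by stratification. At a fixed positive probe price, we prove that the bounds coincide only under (7).

## 6 Conclusion

Letting the continuation count vary with class size improves the budget constant of ECE by a factor of up to the horizon. For cheap probes, the resulting rule is minimax given the statistics that govern ECE, and three inequalities determine whether any collector can guarantee a gain over direct sampling. It remains open to close the factor $9/8$ in the four-moment class and to find the exact constant at every probe price.

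## A Proofs

### A.1 Estimator Properties

We interpret $\omega^2/r$ as zero when $r=0$.

**Lemma 1 (Count rules).** *The rules are well defined and give $r\le Mq$. Conditional on $q$,*

$$\mathbb E\omega=q,\qquad \operatorname{Var}\omega\le\lambda q,\qquad \mathbb E[\omega^2/r]=q\,z(q),\qquad \mathbb Er\le\chi\,q/z(q).$$

*Proof.* Write $z=z(q)$. Since $q\ge1/M$ and $M\beta+\gamma\ge1$, we have $z\ge1/M$. Hence $r\le\lceil t\rceil\le Mq$.

Under Rule I, $\mathbb Er=t$, $\mathbb E\omega=zt=q$, $\operatorname{Var}\omega=z^2f(1-f)\le\lambda q$, and $\mathbb E[\omega^2/r]=z^2t=qz$. This rule applies whenever $f=0$. It also applies whenever $t<1$, because then $z^2f(1-f)=q(z-q)\le\lambda q$.

Under Rule II, therefore, $j\ge1$ and $f>0$. Its Bernoulli parameter is at most one because $f(j+1)\le j+f$. The weight equals $q$, and

$$\mathbb E\frac1r=\frac1j-\frac{f}{jt}=\frac1t,\qquad \mathbb Er=t+\frac{f(1-f)}t.$$

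Thus $\mathbb E[\omega^2/r]=qz$. The identity $(1+f)^2-8f(1-f)=(3f-1)^2$ gives $f(1-f)/t^2\le1/8$, so $\mathbb Er\le9t/8$.

Finally, Rule II requires $\lambda<qf(1-f)/t^2\le1/8$. It also requires $t>1$, which forces $\beta+\gamma q<q$ and hence $\beta+\gamma<1$. It is therefore never used when $\chi=1$. □

**Lemma 2 (One pool).** *For fixed $b$, we have $\mathbb EY=g$ and $\mathbb E\|Y-g\|^2\le V_\vartheta+\lambda\|b-g\|^2$. The pool cost lies in $[\eta M,R]$ and has mean at most $c_\vartheta$.*

*Proof.* Let $q_e$ be the observed class fractions. Condition on the node, effects, counts, and selected indices. Selection does not inspect $(X,\Lambda)$, so the selected pairs are independent with their class-conditional laws. Since $\sum_eq_e=1$,

$$Y-g=\Big(\sum_eq_em_e-g\Big)+\sum_e(\omega_e-q_e)(m_e-b)+\sum_{e:\,r_e>0}\omega_e(\bar X_e-m_e).$$

These terms are martingale differences when we reveal first the node and effects, then the counts, and then the continuations. They are therefore centered and orthogonal.

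The first has second moment $T+A/M$. By independence across classes and Lemma 1, the second has second moment at most

$$\lambda\,\mathbb E\sum_eq_e\|m_e-b\|^2=\lambda\big(S+\|b-g\|^2\big).$$

Using $\mathbb E[q_e^2\mid v]=p_e^2+p_e(1-p_e)/M$, the third has second moment

$$\mathbb E\sum_ew_eq_ez(q_e)\le\beta W+\gamma\Big(Q+\frac{W-Q}M\Big).$$

Their sum is the stated bound.

At most $M$ candidates are continued, which gives the cost range. The mean cost is $\eta M+\mathbb E\sum_er_e\ell_e$. It is at most $c_\vartheta$ by Lemma 1 and the identity

$$\mathbb E\sum_{e:\,q_e>0}\frac{\ell_eq_e}{z(q_e)}=\frac1M\sum_{i=1}^M\mathbb E\frac{\ell_{Z_i}}{z(q_{Z_i})}=\mathbb E\frac{\ell}{z(N/M)}.\tag{8}$$

□

### A.2 Estimation under a Hard Budget

**Lemma 3 (Stopping).** *Let $(Y_i,C_i)$ be iid, with $\mathbb EY_i=g$, $\mathbb E\|Y_i-g\|^2=\sigma^2<\infty$, $0<c_0\le C_i\le R$, and $\mathbb EC_i=c$. Define $n(s)=\max\{i:C_1+\dots+C_i\le s\}$. If $B'>4R$, the average of the first $n(B'-R)$ estimates is unbiased and has MSE at most $c\sigma^2/(B'-4R)$.*

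*Proof.* Let $s>R$, so that $n(s)\ge1$. The event $\{n(s)=i\}$ is invariant under permutations of the first $i$ pairs. Summing over $i$ shows that the average of any integrable function over the first $n(s)$ pairs has the same expectation as its value at the first pair. This proves unbiasedness. Applied to the costs, it gives

$$c=\mathbb E\frac{C_1+\dots+C_{n(s)}}{n(s)}\ge(s-R)\,\mathbb E\frac1{n(s)}.\tag{9}$$

Put $n=n(B'-R)\ge2$ and $\xi_i=Y_i-g$. The same symmetry and $\mathbb E\langle\xi_1,\xi_2\rangle=0$ give

$$\mathbb E\Big\|\frac1n\sum_{i\le n}\xi_i\Big\|^2=\mathbb E\Big[\frac{\|\xi_1\|^2+\|\xi_2\|^2}{2n}+\Big(1-\frac1n\Big)\langle\xi_1,\xi_2\rangle\Big]=\mathbb E\frac{\|\xi_1-\xi_2\|^2}{2n}.$$

Let $n'$ be the count for pairs $3,4,\dots$ at level $B'-3R$. Then $n\ge n'$, and $n'$ is independent of $(\xi_1,\xi_2)$. The last expression is at most $\sigma^2\,\mathbb E[1/n']$, and (9) finishes the proof. □

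### A.3 A Lower Bound for Adaptive Collectors

In this subsection, $x=(T,S,W,Q)$ may be any vector of positive bounds. Put $\kappa=\eta+\ell$. For bounded nonnegative functions $a,w$ of $(P,\ell)$, write

$$\mathbf m(a,w)=\big(\mathbb E[Pa],\ \mathbb Ea,\ \mathbb Ew,\ \mathbb E[Pw]\big).$$

Vector inequalities are coordinatewise.

**Lemma 4 (Duality).** *For $\eta\ge0$,*

$$\Psi_\eta=\sup\Big\{\big(\mathbb E\sqrt{\kappa(a+w)}\big)^2:\ \mathbf m(a,w)\le x\Big\}.$$

*Proof.* For $y=(\alpha,\lambda,\beta,\gamma)$, put $z_y=\min\{\alpha P+\lambda,\beta+\gamma P\}$. We have

$$y\cdot\mathbf m(a,w)=\mathbb E\big[a(\alpha P+\lambda)+w(\beta+\gamma P)\big]\ge\mathbb E[z_y(a+w)].$$

For $y>0$ and feasible $(a,w)$, Cauchy–Schwarz gives $(\mathbb E\sqrt{\kappa(a+w)})^2\le(y\cdot x)\,\mathbb E[\kappa/z_y]$. The supremum is thus at most $\Psi_\eta$.

Conversely, let $D(x')=\sup\{2\,\mathbb E\sqrt{\kappa(a+w)}:\mathbf m(a,w)\le x'\}$. On the open positive orthant, $D$ is finite, concave, and nondecreasing. It therefore has a supergradient $y\ge0$ at $x$. Apply the supergradient inequality at $\mathbf m(a,w)+\delta\mathbf 1$ and let $\delta\downarrow0$. For every pair $(a,w)$, this gives

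$$2\,\mathbb E\sqrt{\kappa(a+w)}-y\cdot\mathbf m(a,w)\le D(x)-y\cdot x.$$

Replacing $y$ on the left by $y'=y+\varepsilon\mathbf 1$ preserves the inequality. Choose $a+w=\kappa/z_{y'}^2$, which is bounded. Assign all of it to $a$ where the first term attains the minimum in $z_{y'}$, and to $w$ elsewhere. The left side becomes $\mathbb E[\kappa/z_{y'}]$. Hence

$$D(x)\ge y'\cdot x+\mathbb E[\kappa/z_{y'}]-\varepsilon\|x\|_1\ge2\sqrt{\Psi_\eta}-\varepsilon\|x\|_1.$$

Let $\varepsilon\downarrow0$. □

We use the following case of the van Trees inequality (Gill & Levit, 1995). Suppose a dominated family, indexed by $|\tau|\le\tau_0$, has densities smooth in $\tau$, centered scores, and Fisher information at most $I$. Then every estimator satisfies

$$\sup_{|\tau|\le\tau_0}\mathbb E_\tau(\widehat\tau-\tau)^2\ge\frac1{I+\pi^2/\tau_0^2}.\tag{10}$$

This is the bound for the prior density $\tau_0^{-1}\cos^2(\pi\tau/(2\tau_0))$.

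**Lemma 5 (Information per unit cost).** *For $\eta>0$, $\underline{\mathcal C}_\eta(\mathcal P_4)\ge\Psi_\eta$.*

*Proof.* Take a feasible pair in Lemma 4. Multiply both functions by $1-\varepsilon$ and add to each a positive constant smaller than $\varepsilon\min_ix_i$. The objective retains at least a fraction $1-\varepsilon$ of its value. We may thus assume that $a,w$ are bounded away from zero and that $\mathbf m(a,w)<x$. Put $h=\sqrt{\kappa(a+w)}$, and let a subscript $e$ denote evaluation at $(p_e,\ell_e)$.

*The populations.* A node of $\mathsf P_\tau$ consists of a skeleton from the prescribed law and hidden independent variables $u_e\sim\mathcal N(0,a_e)$. A candidate with effect $e$ has

$$X\sim\mathcal N(\tau h_e+u_e,\ w_e)$$

in the first coordinate and zero in the others. Its length is drawn independently from the law in the skeleton. The target is $g_\tau=\tau\,\mathbb Eh$, and

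$$T_\tau\le\mathbb E[Pa]+\tau^2\operatorname{Var}h,\quad S_\tau=\mathbb Ea+\tau^2\operatorname{Var}h,\quad W_\tau=\mathbb Ew,\quad Q_\tau=\mathbb E[Pw].$$

Choose $\tau_0>0$ so that all four constraints hold strictly for $|\tau|\le\tau_0$.

*The information.* Reveal the skeleton of every drawn node and the class of every probed candidate; this can only help the collector. Given the past, its decisions, new skeletons, effects, and lengths have laws that involve neither $\tau$ nor the $u_e$. Only the observed values of $X$ contribute to the score.

Suppose $r$ values $x_1,\dots,x_r$ have been seen from one class at one node. Dropping the subscript $e$, the next value from that class is conditionally Gaussian with mean and variance

$$\tau h+\frac{a\sum_{i\le r}(x_i-\tau h)}{ra+w},\qquad \frac{w\big((r+1)a+w\big)}{ra+w}.$$

The mean has derivative $hw/(ra+w)$ in $\tau$. The conditional Fisher information is therefore

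$$\frac{h^2w}{(ra+w)\big((r+1)a+w\big)}\le\frac{h^2}{a+w}=\eta+\ell_e.$$

There are at most $B/\eta$ such observations. The log-likelihood ratio of the transcript against $\tau=0$ is quadratic in $\tau$, and the score is a finite sum of martingale differences. Each continuation has its own probe and has conditional mean length $\ell_e$. The total Fisher information is thus at most the expected total cost, which is at most $B$.

By (10), every collector has worst-case MSE at least $(\mathbb Eh)^2/(B+\pi^2/\tau_0^2)$. Multiply by $B$, let $B\to\infty$, and apply Lemma 4. □

**Finite banks.** Suppose the skeleton law comes from a finite uniform bank. Fix $B$ and $\tau$, and make $K$ copies of each node with independent hidden variables. As $K\to\infty$, the target and moments of this bank converge almost surely to those of $\mathsf P_\tau$. The bank thus lies in $\mathcal P_4$ with probability tending to one. The chance of a repeat among at most $B/\eta$ node draws tends to zero, so the transcript law, averaged over banks, converges in total variation. Clip the estimate to a bounded interval whose interior contains every $g_\tau$. This bounds the loss and cannot increase it when the bank's target is in the interval. The lower bound therefore also holds for the supremum over finite uniform banks.

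### A.4 Proofs of the Comparisons

*Proof of Proposition 1.* Rewrite (3) as

$$V_\vartheta=\Big(1-\frac1M\Big)(T+\gamma Q)+\Big(\lambda+\frac1M\Big)S+\Big(\beta+\frac\gamma M\Big)W.\tag{11}$$

(i) Equation (11) gives $\mathcal C_\vartheta\ge MV_\vartheta\ge V$. Since $\mathcal C_{\rm E}(1)=HV$, the ratio is at most $H$.

For the reverse inequality, fix $\delta\in(0,1)$ and an integer $J\ge L/\delta^5$, and put $M_0=\lceil(J+1)/\delta\rceil$. Give every node one class of mass $\delta$ and $J$ classes of mass $(1-\delta)/J$. Let $X$ be the sum of a centered node variable of variance $\delta/M_0$, a centered function of the effect of variance $1$, and independent centered noise of variance $\delta^2$. Then $T=\delta/M_0$, $A=1$, $W=\delta^2$, and $Q\ge\delta^4$.

If $M-1>\delta J$, the first factor in (1) is at least $1+L$. Otherwise,

$$\mathbb E[1/N]\ge\Pr(N=1)\ge(1-\delta)\big(1-(M-1)/J\big)\ge(1-\delta)^2.$$

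Both factors in (1) are at least one, so $\mathcal C_{\rm E}(M)\ge(1-\delta)^2H$ for every $M$.

Take $\vartheta=(M_0,0,1/(\delta M_0),0)$. Then $V_\vartheta=(1+2\delta)/M_0$, and

$$\sum_{e:\,q_e>0}q_e/z(q_e)\le J+1+\delta M_0\le2\delta M_0.$$

By (8), $\mathcal C_\vartheta\le(1+\tfrac94\delta L)(1+2\delta)$. Let $\delta\downarrow0$.

(ii) It suffices to evaluate (1) at $\eta=0$. The hypothesis excludes $P=1$ almost surely on $\{\ell>0\}$, since then $\Phi_0=\bar\ell U=U\,\mathbb E[\ell/P]$. For $M\ge2$, strict Jensen's inequality gives

$$\mathcal C_{\rm E}(M)>\big(V+(M-1)U\big)\,\mathbb E\frac{\ell}{1+(M-1)P}\ge\Phi_0,$$

where the last step takes $\lambda=1/(M-1)$ in (4). Also $\mathcal C_{\rm E}(1)=\bar\ell V>\Phi_0$. Fatou's lemma gives $\liminf_M\mathcal C_{\rm E}(M)\ge U\,\mathbb E[\ell/P]>\Phi_0$. Together these facts make the infimum strictly larger than $\Phi_0$. □

*Proof of Proposition 2.* After computing $b$, run $k$ pilot pools for each $\vartheta\in\Theta$, reserving $O(\sqrt B)$ budget for them. Choose $\widehat\vartheta$ to minimize the sample mean cost times the sample mean of $\|Y-b\|^2$. Use it on the remaining budget with fresh pools.

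Write $Y(b)$ for (2), let $\sigma_\vartheta^2(b)=\mathbb E\|Y(b)-g\|^2$, and let $\tilde c_\vartheta$ be the true mean pool cost. We have $Y(b)-Y(g)=(1-\sum_e\omega_e)(b-g)$, and the weights are bounded for fixed $\vartheta$. Also $\mathbb E\|b-g\|^2=V/k\to0$. Thus $\sigma_\vartheta^2(b)\to\sigma_\vartheta^2(g)$ in $L^1$. By the law of large numbers, each empirical criterion converges in probability to $\tilde c_\vartheta\sigma_\vartheta^2(g)\le\mathcal C_\vartheta$.

Conditional on the pilot, Lemmas 2 and 3 give unbiasedness and bound $B$ times the MSE by $(1+o(1))\,\tilde c_{\widehat\vartheta}\sigma^2_{\widehat\vartheta}(b)$. Since $\Theta$ is finite, the expectation of this bound tends to $\min_\Theta\tilde c_\vartheta\sigma_\vartheta^2(g)$. □

### A.5 Proofs of the Main Theorems

*Proof of Theorem 1.* (i) Every pool starts with at least $R$ of the allowance $B'$ unspent, so the budget is respected. Conditional on $b$, apply Lemmas 2 and 3. Averaging with $\mathbb E\|b-g\|^2=V/k$ gives unbiasedness and (6).

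By (11), $V_\vartheta$ is nondecreasing in $T,S,W,Q$, while $c_\vartheta$ depends only on the skeleton law. Hence (6) is uniform over $\mathcal P_4$. As $B\to\infty$, we have $k\to\infty$ and $B'/B\to1$, so $\overline{\mathcal C}_\eta(\mathcal P_4)\le\mathcal C_\vartheta$. The choice $\vartheta=(M,0,0,1)$ gives $\mathcal C_\vartheta=\mathcal C_{\rm E}(M)$.

(ii) For $0<\varepsilon<U$, the four-moment class with bounds $(U-\varepsilon,V-\varepsilon,\varepsilon,\varepsilon)$ lies in $\mathcal P_2$. Its value of (5) is at least $(1-\varepsilon/U)\Phi_\eta$, because $U\le V$ and the denominator is at most $\alpha P+\lambda$. Lemma 5 and $\varepsilon\downarrow0$ prove the lower bound.

For the upper bound, fix $\lambda>0$ and write $\nu=U+\lambda V$, $\rho=\mathbb E[\ell/(P+\lambda)]$, and $\Gamma=\nu\rho$. With $\beta=\lambda$ and $\gamma=1$, we have $\chi=1$ and $V_\vartheta=\nu+(V-U)/M$. This is nondecreasing in $U$ and $V$, so (6) is uniform over $\mathcal P_2$. Concavity of $q/(q+\lambda)$ and (8) give $c_\vartheta\le\eta M+\rho$.

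If $\lambda\le\frac12\sqrt{\Gamma/(\eta V)}$, take $M=\lceil\sqrt{\rho V/(\eta\nu)}\rceil$. Expanding the product gives

$$\mathcal C_\vartheta\le\Gamma+2\sqrt{\eta V\Gamma}+\eta V+\eta\lambda V\le\Gamma+\tfrac52\sqrt{\eta V\Gamma}+\eta V.$$

Otherwise use direct sampling, which is $\vartheta=(1,0,0,1)$. Since $\bar\ell\le(1+\lambda)\rho$ and $V\le\nu/\lambda$,

$$\mathcal C_{\rm D}\le\Gamma(1+1/\lambda)+\eta V\le\Gamma+2\sqrt{\eta V\Gamma}+\eta V.$$

Take the infimum over $\lambda$.

(iii) Lemma 5 gives the lower bound. The product in (5) is unchanged when all four parameters are scaled together, so fix positive parameters and normalize $\alpha=1$. For large $M$, the tuple $\vartheta=(M,\lambda,\beta,\gamma)$ is admissible. The function $1/z$ is bounded and continuous on $[0,1]$, and $N/M\to P$ in probability. Therefore

$$\lim_{M\to\infty}\lim_{\eta\to0}\mathcal C_\vartheta=\chi\,(T+\lambda S+\beta W+\gamma Q)\,\mathbb E\frac{\ell}{z(P)}.\tag{12}$$

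The limit of $\mathcal C_{\rm VCE}$ exists by monotonicity in $\eta$ and is at most (12). Taking the infimum gives $\frac98\Psi_0$. Under either stated restriction, $\chi=1$. □

*Proof of Theorem 2.* Write $\widetilde{\mathbb E}$ for expectation under the reweighted law, $G=G_\eta$, and $\bar\kappa=\eta+\bar\ell$.

*Suppose (7) holds at some $\eta\ge0$.* Consider functions $\phi(P)\in[0,1]$ with $\widetilde{\mathbb E}\phi=S/V$. Placing $\phi=1$ on the lowest values of $P$, fractionally at an atom, gives $\widetilde{\mathbb E}[P\phi]=G(S/V)$. Using the highest values gives $G(1)-G(W/V)$. Convex combinations attain every point of

$$\big[G(S/V),\ G(1)-G(W/V)\big].$$

The third condition in (7) says that $[G(1)-Q/V,\ T/V]$ is nonempty. The first two then say that the two intervals meet. Choose $\phi$ with $\widetilde{\mathbb E}[P\phi]$ in their intersection, and set

$$a=V\phi\,\kappa/\bar\kappa,\qquad w=V(1-\phi)\,\kappa/\bar\kappa.$$

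Then $\mathbf m(a,w)\le(T,S,W,Q)$ and $(\mathbb E\sqrt{\kappa(a+w)})^2=\bar\kappa V$. Lemma 4 gives $\Psi_\eta\ge(\eta+\bar\ell)V$. With Theorem 1, this proves (i) and the first assertion of (ii).

*Suppose (7) fails at $\eta=0$.* For $0<u<1$ and $t=F_0^{-1}(u)$, we have $\widetilde{\mathbb E}\min\{P,t\}=G(u)+(1-u)t$. Choose $y=(\alpha,\lambda,\beta,\gamma)$ according to the condition that fails:

| Failing condition | $y$ | $t$ |
|---|---|---|
| First | $(1,0,t,0)$ | $F_0^{-1}(S/V)$ |
| Second | $(0,t,0,1)$ | $F_0^{-1}(W/V)$ |
| Third | $(1,0,0,1)$ | not needed |

With $x=(T,S,W,Q)$ and $z_y$ as in Lemma 4, each choice gives $y\cdot x<V\,\widetilde{\mathbb E}z_y$. In the second case, increase $\alpha$ slightly, keeping this inequality strict.

Now add a large constant $K$ to both $\lambda$ and $\beta$. The product in (5), at $\eta=0$, becomes

$$\bar\ell\,(KV+y\cdot x)\,\widetilde{\mathbb E}\frac1{K+z_y}=\bar\ell\Big(V+\frac{y\cdot x-V\,\widetilde{\mathbb E}z_y}{K}+O(K^{-2})\Big).$$

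Choose $K\ge\alpha/8$ large enough that this is below $\bar\ell V$. After normalizing $\alpha=1$, we have $\chi=1$. Equation (12) needs only $\lambda,\beta>0$, so it applies. For a sufficiently large fixed $M$, it gives $\lim_{\eta\to0}\mathcal C_\vartheta<\bar\ell V=\lim_{\eta\to0}\mathcal C_{\rm D}$. □
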